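# The Price of Efficiency in Online Constrained Inference: Sharp Lower Bounds for Stochastic SQP with Averaged Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ng, Mahoney and Na (2025) proved that stochastic sequential quadratic programming (SSQP) with gradient momentum attains the Hájek–Le Cam bound under strict complementarity. We show that no deterministic tuning of the method extends this guarantee to weakly active constraints, and we determine the best compromise. Take any stepsizes and momentum weights whose asymptotic risk for an unconstrained mean is at most $1+\epsilon$ times the optimum. When the method converges to a solution with weakly active constraints, it magnifies the bias of the offline $M$-estimator by a factor of at least $(1-o(1))/\sqrt\epsilon$ as $\epsilon\to0$. This holds for Gaussian noise or diffuse weights, and with another positive constant in general. The bound also covers arbitrarily shaped averaging windows, and a momentum weight of about $1/(2\epsilon k)$ attains it. In particular, every efficient tuning loses $\sqrt n$-consistency. The conflict also has a cost under strict complementarity. In a scalar problem whose solution lies at least $\sqrt{N/n}$ from the boundary, the best uniform normal approximation over all tunings has Wasserstein error of order $N^{-1/4}$, whereas the offline error is at most $e^{-N/2}$.

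*Keywords:* stochastic SQP; gradient momentum; weakly active constraints; lower bounds; normal approximation

## 1 Introduction

Our subject is online estimation of a local solution $x^\star$, together with its multipliers, for the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\zeta)]\quad\text{s.t.}\quad c(x)=0,\quad \ell\le x\le u. \tag{1}$$

The functions $f$ and $c$ may be nonconvex, and entries of $\ell,u$ may be infinite. We write the finite bounds as $Ax\le a$, the Lagrangian as $\mathcal L=f(x)+\lambda^\top c(x)+\mu^\top(Ax-a)$, and the primal-dual variable as $w=(x,\lambda,\mu)$.

A bound is *weakly active* if it holds with equality at $x^\star$ and its multiplier is zero. Strict complementarity means that there is no such bound. Weakly active bounds are common in inference: in a correctly specified regression with a sign-constrained coefficient, the null hypothesis of no effect produces one.

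The offline $M$-estimator $\hat w_n$ remains $\sqrt n$-consistent in this situation. Under standard regularity conditions,

$$\sqrt n(\hat w_n-w^\star)\xrightarrow{d}\Psi(Z),\qquad Z\sim\mathcal N\big(0,\operatorname{Cov}(\nabla F(x^\star;\zeta))\big), \tag{2}$$

where $\Psi$ is the solution map of a quadratic program (Shapiro, 1989; King and Rockafellar, 1993). Weakly active bounds make $\Psi$ nonlinear and create an asymptotic bias $\nu^\star=\mathbb E\Psi(Z)$.

The efficient online methods of Duchi and Ruan (2021) and Davis et al. (2024) use projections. Gao et al. (2025) dispensed with them. Their SSQP method solves a quadratic model of (1) built from a moving average of gradients, and moves a fraction $\alpha_k$ of the way to the model's solution. The averaging weight $\beta_k$ must be small, because the bounds truncate gradient noise and bias the step. It must also be large, because stale gradients cost efficiency. Under strict complementarity, they show that $\alpha_k=1/k$ and $\beta_k\asymp k^{-b_2}$ meet both demands for every $b_2\in(1/2,1)$.

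We therefore ask: *Can any choice of stepsizes and averaging weights meet both demands at or near a weakly active constraint, and if not, what is the best trade-off?*

### 1.1 Backbone: a path-length inequality

Suppose that a tuning has asymptotic risk $1+\epsilon$ times the optimum when it estimates an unconstrained mean. Informally, our answer is that at a solution with weakly active bounds,

$$\sqrt n\,\|w_n-w^\star\|\ \ge\ (1-o(1))\,\frac{\|\nu^\star\|}{\sqrt\epsilon}\qquad(\epsilon\to0), \tag{3}$$

and that the constant cannot be improved.

Here is the intuition. At step $k$, the running sum of the data receives a unit increment orthogonal to the past. A process that stays within $L^2$-distance $r=\sqrt{\epsilon k}$ of this sum must therefore move, on average, by about $\sqrt{r^2+1}-r\approx1/(2r)$ per step. We show that near-efficiency forces $\alpha_k$ to behave like $1/k$ on average. The moves of $kx_k$ then have the size of the noise in the averaged gradient, so that noise is at least $1/(2\sqrt{\epsilon k})$.

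A weakly active bound converts noise of size $\sigma$ into a bias $\sigma\nu^\star$. Averaging these biases over $k\le n$ gives (3). The proofs must establish each of these steps for tunings that need not be monotone or regular in any way.

### 1.2 Related literature and contribution

The closest work is Gao et al. (2025), who introduced the method and identified the truncation bias of its steps. Their limit theorem concerns a fixed strictly complementary problem, and our results do not contradict it. The SSQP inference results of Na and Mahoney (2025) and Ye and Na (2026) concern equality constraints, where no truncation occurs.

Buche and Kushner (2001) obtained reflected diffusion limits for projected stochastic approximation at a boundary. Liang et al. (2023) found a bias-dominated regime caused by infrequent projections. Momentum weights proportional to the stepsize, which attain our bound, were used by Ruszczyński (1987) and Ghadimi et al. (2020). See also Gadat et al. (2018) for unconstrained limit theory.

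Three older ideas are related to ours.

- Pointwise optimality can coexist with unbounded maximal risk (Leeb and Pötscher, 2008), in particular when subsample estimators are averaged (Banerjee et al., 2019).
- Nondifferentiable functionals admit no locally unbiased estimators (Hirano and Porter, 2012).
- Following Brownian motion with limited movement is a classical control problem (Beneš et al., 1980).

Zhang and Xie (2026) and Belomestny et al. (2026) prove lower bounds on the normal approximation of unconstrained Polyak–Ruppert averages. There, with stepsize $k^{-\gamma}$, a bias term $n^{1/2-\gamma}$ and a variance term $n^{\gamma-1}$ balance at $n^{-1/4}$. Our exponent $1/4$ comes from a similar balance. However, our bias is caused by the constraint alone, and no single tuning makes the uniform error vanish.

Our contributions are the bound (3) over all tunings, its attainment, and the optimal order of uniform normal approximation. We know of no earlier lower bound relating the efficiency of a constrained online method to its error at weakly active constraints.

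### 1.3 Organization and notation

Section 2 defines the methods and the two quantities in (3). Section 3 states the trade-off, Section 4 treats strictly complementary problems, and Section 5 concludes. All proofs are in the appendices.

We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The Euclidean norm is $\|\cdot\|$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The primal block of a primal-dual vector $\nu$ is $\nu_x$. Iterations start at $k=1$, so $w_{n+1}$ uses $n$ samples.

## 2 Preliminaries: Excess Risk and Offline Bias

### 2.1 Estimation procedure

Fix a constant $K\ge1$ throughout.

**Definition 2.1 (Schedule).** A schedule $S$ consists of deterministic stepsizes $\alpha_k\in[0,1]$ and weights $\pi_{kj}\ge0$, $1\le j\le k$, with $\sum_j\pi_{kj}=1$. Put

$$\pi_k(s,t]=\sum_{s<j\le t}\pi_{kj},\qquad \sigma_k^2=\sum_j\pi_{kj}^2,\qquad \bar\phi_k=\sum_j\pi_{kj}\phi_j\ \text{ for any sequence }\phi .$$

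The schedule is *admissible* if at least one of the following holds.

- **(M)** It has momentum form: $\bar\phi_k=(1-\beta_k)\bar\phi_{k-1}+\beta_k\phi_k$, with $\beta_1=1$ and arbitrary $\beta_k\in[0,1]$.
- **(F)** It forgets old gradients: $\pi_k(0,t]\le K(t/k)^2$ for all large $k$ and all $t\ge1$.

The weights are *diffuse* if $\max_j\pi_{kj}/\sigma_k\to0$.

Condition (M) places no restriction on the two sequences. It includes restarts, and mini-batches of any sizes (take $\alpha_k=0$ inside a batch). Condition (F) with $K=4$ includes all weights supported on $(k/2,k]$.

At iteration $k$, the method evaluates $g_k=\nabla F(x_k;\zeta_k)$ and finds a KKT point $(\Delta x_k,\lambda_k^{\rm sub},\mu_k^{\rm sub})$ of

$$\min_{\Delta x}\ \bar g_k^\top\Delta x+\tfrac12\Delta x^\top B_k\Delta x\quad\text{s.t.}\quad\theta_kc(x_k)+\nabla c(x_k)\Delta x=0,\quad A(x_k+\Delta x)\le a. \tag{4}$$

Here $B_k$ estimates the Lagrangian Hessian, and $\theta_k\in(0,1]$ equals one whenever that choice makes (4) feasible. The update is

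$$w_{k+1}=w_k+\tilde\alpha_k(y_k-w_k),\qquad y_k=(x_k+\Delta x_k,\lambda_k^{\rm sub},\mu_k^{\rm sub}), \tag{5}$$

where the possibly random stepsize satisfies $\tilde\alpha_k=\alpha_k(1+o(1))$ on every run. Under (M), this is the method of Gao et al. (2025), with the average started at the first gradient.

### 2.2 Excess risk of a schedule

We measure efficiency on the simplest instance, $F(x;\zeta)=\frac12(x-\zeta)^2$ without constraints. Take $B_k=1$, $\tilde\alpha_k=\alpha_k$, initial error one, and i.i.d. noise $\xi_k\sim\mathcal N(0,1)$. The error obeys

$$X_{k+1}=X_k-\alpha_k(\bar X_k-\bar\xi_k),\qquad X_1=1. \tag{6}$$

**Definition 2.2 (Excess risk).** $\epsilon(S)=\limsup_{n}n\,\mathbb EX_{n+1}^2-1$.

We always have $\epsilon(S)\ge0$; see (C.1). Since $X_{n+1}$ is Gaussian, a schedule with the optimal limit law on this one instance has $\epsilon(S)=0$.

The bias of the method will be governed by the deterministic sequences

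$$s_n=(1-\alpha_n)s_{n-1}+\alpha_n\sigma_n,\quad s_0=0,\qquad\qquad \hat s_n=\max_{k\le n}\,(k/n)^{2/3}s_k. \tag{7}$$

We call $n$ a *record time* if $\hat s_n=s_n$.

**Lemma 2.3.** Consider momentum schedules with $\alpha_k=1/k$.

(a) If $\beta_k=\iota k^{-b_2}$ for large $k$, with $\iota>0$ and $b_2\in(1/2,1)$, then $\epsilon(S)=0$ and $s_n\sim\sqrt{2\beta_n}/(2-b_2)$.

(b) Let $S_b$ be the schedule with $\beta_k=b/(k+b-1)$, where $b>1$. Then

$$\epsilon(S_b)=\frac{b+1}{(b-1)(2b+1)},\qquad n\sigma_n^2\to\frac{b^2}{2b-1},\qquad ns_n^2\to\frac{4b^2}{2b-1}.$$

In both cases the weights are diffuse and $\hat s_n\sim s_n$.

The schedules in (a) are the efficient schedules of Gao et al. (2025).

### 2.3 Bias of the offline estimator

Let $w^\star$ be a KKT point of (1), and put $B^\star=\nabla_x^2\mathcal L(w^\star)$. Let $\mathcal A_+$ and $\mathcal A_0$ index the active bounds with positive and zero multipliers, respectively.

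**Assumption 2.4 (Regular solution).** The functions $f,c$ are twice continuously differentiable. The rows of $\nabla c(x^\star)$, $A_{\mathcal A_+}$ and $A_{\mathcal A_0}$ are linearly independent (LICQ). The matrix $B^\star$ is positive definite on $\{h:\nabla c(x^\star)h=0,\ A_{\mathcal A_+}h=0\}$.

**Assumption 2.5 (Noise).** The samples are i.i.d., each is independent of the past of the algorithm, and $\mathbb E\nabla F(x;\zeta)=\nabla f(x)$. The vectors $\xi_j^\star=\nabla F(x^\star;\zeta_j)-\nabla f(x^\star)$ have finite covariance $\Sigma$. Moreover, $\|\nabla F(x;\zeta)-\nabla F(x^\star;\zeta)\|_{L^2}\to0$ as $x\to x^\star$.

When $\mathcal A_0=\emptyset$, Assumption 2.4 is the regularity condition of Gao et al. (2025). Let $\Psi(z,z')$ be the primal-dual solution of

$$\min_h\ z^\top h+\tfrac12h^\top B^\star h\quad\text{s.t.}\quad z'+\nabla c(x^\star)h=0,\quad A_{\mathcal A_+}h=0,\quad A_{\mathcal A_0}h\le0, \tag{8}$$

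with zero multipliers assigned to the inactive bounds. The map in (2) is $\Psi(z)=\Psi(z,0)$. We define

$$\nu^\star=\mathbb E\Psi(Z),\ \ Z\sim\mathcal N(0,\Sigma),\qquad \mathcal V=\overline{\operatorname{conv}}\Big\{\mathbb E\Psi\Big(\sum_{j\le k}p_j\xi_j^\star\Big):k\ge1,\ \sum_jp_j^2=1\Big\}.$$

If $\xi_1^\star$ is Gaussian, then $\mathcal V=\{\nu^\star\}$. The limit (2) serves only to interpret $\nu^\star$; no proof uses it.

**Lemma 2.6.** Let Assumptions 2.4 and 2.5 hold.

(a) The map $\Psi$ is single-valued, Lipschitz and positively homogeneous. The set $\mathcal V$ is bounded and contains $\nu^\star$.

(b) If $\mathcal A_0=\emptyset$, then $\nu^\star=0$. If $\Sigma\succ0$, then $A_i\nu_x^\star<0$ for every $i\in\mathcal A_0$.

(c) If $\nu^\star\ne0$, then $\kappa:=\inf_{\nu\in\mathcal V}\|\nu_x\|>0$.

Thus, for nondegenerate noise, $\nu^\star\neq0$ exactly when strict complementarity fails.

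## 3 The Efficiency–Bias Trade-off

### 3.1 Convergent runs

Like the local theory of Gao et al. (2025), our general result concerns runs that converge to $w^\star$. Let $\mathcal E$ be the event that $w_k\to w^\star$ and that, along the iterations with $\alpha_k>0$,

$$y_k\to w^\star,\qquad B_k\to B^\star,\qquad\theta_k=1\ \text{eventually}.$$

These properties do not depend on strict complementarity, as the next lemma illustrates.

**Lemma 3.1.** Let Assumption 2.4 hold with $B^\star\succ0$, and use a schedule from Lemma 2.3. Given symmetric estimates $Q_k$ of $\nabla^2f$, obtain $B_k$ by clipping the eigenvalues of $Q_k+\sum_i[\lambda_k]_i\nabla^2c_i(x_k)$ to a compact subinterval of $(0,\infty)$ containing the spectrum of $B^\star$. Then $\mathcal E$ contains every run on which $x_k\to x^\star$, $\bar g_k\to\nabla f(x^\star)$ and $Q_k\to\nabla^2f(x^\star)$.

For moving averages with square-summable, nonsummable weights and bounded variances, the last two limits follow almost surely from the first. This is the Robbins–Siegmund argument in the appendix of Gao et al. (2025).

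### 3.2 Lower bound for every schedule

The main theorem shows that the error of a nearly efficient schedule is essentially deterministic, and bounds its size from below.

**Theorem 3.2.** Let Assumptions 2.4 and 2.5 hold. For every $\delta\in(0,1)$ there is $\epsilon_0>0$, depending only on $\delta$, $K$ and the problem, with the following property. If $0<\epsilon\le\epsilon_0$ and $S$ is admissible with $\epsilon(S)\le\epsilon$, then

$$\liminf_{n\to\infty}\sqrt n\,s_n\ge\frac{1-\delta}{\sqrt\epsilon}, \tag{9}$$

and there are deterministic vectors $\nu_n\in\mathcal V$ such that

$$\limsup_{n\to\infty}\ \mathbb P\big(\mathcal E\cap\{\|w_{n+1}-w^\star-s_n\nu_n\|>\delta\hat s_n\}\big)\le\delta. \tag{10}$$

If $\xi_1^\star$ is Gaussian or the weights are diffuse, then $\nu_n\to\nu^\star$.

By (9), $n^{2/3}s_n\to\infty$, so there are infinitely many record times. At these times (10) gives the lower bound.

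**Corollary 3.3 (Lower bound).** Suppose in addition that $\nu^\star\ne0$. After decreasing $\epsilon_0$, the following hold at each sufficiently large record time $n$, with probability at least $\mathbb P(\mathcal E)-\delta$.

(a) $\sqrt n\,\|x_{n+1}-x^\star\|\ge(1-\delta)\kappa/\sqrt\epsilon$.

(b) If $\xi_1^\star$ is Gaussian or the weights are diffuse, then $\sqrt n\,\|w_{n+1}-w^\star\|\ge(1-\delta)\|\nu^\star\|/\sqrt\epsilon$.

In particular, if $\epsilon(S)=0$ and $\mathbb P(\mathcal E)>0$, then $\sqrt n(x_n-x^\star)$ is not bounded in probability.

So for nondegenerate noise, strict complementarity is necessary on each individual problem if an efficient schedule is to converge at the rate $n^{-1/2}$.

### 3.3 Attainment by momentum

**Corollary 3.4.** Let Assumptions 2.4 and 2.5 hold.

(a) For every $\delta>0$ and all sufficiently large $b$, the schedule $S_b$ satisfies

$$\limsup_{n\to\infty}\ \mathbb P\Big(\mathcal E\cap\Big\{\big\|\sqrt{n\,\epsilon(S_b)}\,(w_{n+1}-w^\star)-\nu^\star\big\|>\delta\Big\}\Big)\le\delta .$$

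(b) For the schedules of Lemma 2.3(a),

$$\frac{w_{n+1}-w^\star}{\sqrt{\beta_n}}\longrightarrow\frac{\sqrt2}{2-b_2}\,\nu^\star\qquad\text{in probability on }\mathcal E .$$

Part (a) shows that the constant in (3) is exact. The attaining schedule does not depend on the problem, and no other averaging rule covered by Corollary 3.3(b) improves on it to leading order.

Part (b) has a consequence for inference. Suppose that $\mathbb P(\mathcal E)=1$ and $\Sigma\succ0$. For every weakly active coordinate, any interval of width $O_p(n^{-1/2})$ centered at the iterate has coverage tending to zero. The corresponding test rejects the true null hypothesis with probability tending to one.

The trade-off can also be stated without any convergence assumption. Consider

$$\min_{x\ge0}\ \mathbb E\big[\tfrac12(x-\zeta)^2\big],\qquad\zeta\sim\mathcal N(\vartheta,1),\quad\vartheta\ge0, \tag{11}$$

and run the method with $B_k=1$, $\tilde\alpha_k=\alpha_k$ and $x_1=\vartheta+1$.

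**Theorem 3.5.** Let $R(S)=\limsup_nn\,\mathbb Ex_{n+1}^2$ in Problem (11) with $\vartheta=0$. Then

$$\inf\{R(S):S\text{ admissible},\ \epsilon(S)\le\epsilon\}=\frac{1+o(1)}{2\pi\epsilon}\qquad\text{as }\epsilon\downarrow0 .$$

**Remark 3.6 (Source of the obstruction).** The offline estimator has normalized risk $1/2$ here. The projected recursion $kx_{k+1}=((k-1)x_k+\zeta_k)_+$ has normalized risk at most one, and it is the sample mean when the bound is removed. The obstruction is therefore not information-theoretic; see also Khamaru (2024) for instance-dependent guarantees with projections. It comes from the design of (4)–(5), in which a full Newton step is truncated before it is damped.

## 4 Normal Approximation under Strict Complementarity

Gao et al. (2025) propose quantifying how fast their iterates approach the normal limit. We show what such a result can achieve uniformly in the distance to the boundary.

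For every $\vartheta>0$, Problem (11) is strictly complementary and its optimal limit law is $\mathcal N(0,1)$. With $W_1$ the Wasserstein distance, define

$$\mathcal W_S(N)=\limsup_{n\to\infty}\ \sup_{\vartheta\ge\sqrt{N/n}}\ W_1\big(\sqrt n(x_{n+1}-\vartheta),\ \mathcal N(0,1)\big).$$

The supremum covers the problems whose solution is at least $\sqrt N$ standard errors from the boundary. The normalized offline error is $\max\{G,-\sqrt n\vartheta\}$ with $G\sim\mathcal N(0,1)$. For the offline estimator, the same quantity is thus $\mathbb E(G-\sqrt N)_+\le e^{-N/2}$.

**Theorem 4.1.** (a) There are constants $\kappa_0,C,N_0>0$, depending only on $K$, such that for all $N\ge N_0$,

$$\kappa_0N^{-1/4}\le\inf_{S\ \rm admissible}\mathcal W_S(N)\le CN^{-1/4}.$$

The upper bound holds for $S_b$ with $b=N^{1/4}$.

(b) Every admissible schedule has $\inf_N\mathcal W_S(N)>0$. If $\epsilon(S)=0$, then $\mathcal W_S(N)=\infty$ for every $N$.

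Hence a uniform normal approximation with error $\delta$ requires $n\vartheta^2$ to be of order $\delta^{-4}$ under the best tuning, while order $\log(1/\delta)$ suffices offline. For an efficient tuning, no finite error bound can depend on $n\vartheta^2$ alone.

## 5 Conclusion and Future Work

In SSQP with averaged gradients, an excess risk $\epsilon$ on the unconstrained mean multiplies the offline bias at weakly active constraints by at least $\epsilon^{-1/2}$, to leading order. Momentum attains this factor. The same conflict limits the uniform normal approximation in Problem (11) to the order $N^{-1/4}$.

Our bounds concern deterministic schedules, up to random stepsize factors $1+o(1)$, and consistent Hessian estimates. We have not determined the exact constant when the noise is non-Gaussian and the weights are not diffuse, or the trade-off for fixed $\epsilon$. Schedules that adapt to an estimated distance from the boundary are also left open.

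## Appendix A: Preparation Definitions and Lemmas

In this appendix, $S$ is admissible and $\sqrt{\epsilon(S)}<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant. We put

$$\omega=\sqrt\eta,\qquad q=0.99,\qquad\Pi_{k,n}=\prod_{k<i\le n}(1-\alpha_i),\qquad\rho_{nk}=\alpha_k\Pi_{k,n},\qquad\langle\phi\rangle_n=\sum_{k\le n}\alpha_k(k/n)^q\phi_k .$$

Thus $s_n=\sum_{k\le n}\rho_{nk}\sigma_k$ and $\sum_{k\le n}\rho_{nk}\le1$.

*Convention on constants.* The constants $C$ and $\eta_0$ never depend on $S$ or $\eta$. They may depend on $K$, on the constant $L$ in Lemma A.3, and in Appendix B.1 on the problem. The notation $O(\cdot)$ and the phrase "for large $n$" may depend on $S$ and $\eta$, and in pathwise statements on the run.

The three lemmas below are proved in Appendix C. The first shows that near-efficiency forces short memory and stepsizes that average to $1/k$.

**Lemma A.1 (Rigidity).** There is $k_0$ such that the following hold whenever $k_0\le m\le n$.

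(a) $\pi_n(0,t]\le C(t/n)^2$ for all $t\ge1$.

(b) Both $\sum_{m<k\le n}\alpha_k$ and $-\log\Pi_{m,n}$ differ from $\log(n/m)$ by at most $C\eta(1+\log(n/m))$.

(c) $\sum_{k>m}\alpha_k(k/m)\,\pi_k(0,m]\le C\omega$.

By (b), the stepsizes in each late dyadic block sum to at most $C$. We use this fact repeatedly to sum powers of $k$ against $\alpha_k$. Part (b) also gives $\Pi_{m,n}\le2(m/n)^{0.995}$.

**Lemma A.2 (Path length).** For all large $m\le n$,

$$\sum_{m<k\le n}\alpha_k\sigma_k\ \ge\ \frac1\eta\big(m^{-1/2}-n^{-1/2}\big)-Cm^{-1/2}. \tag{A.1}$$

Moreover, for large $n$,

$$\|X_n\|_{L^2}+\|\bar X_n\|_{L^2}\le Cn^{-1/2},\qquad\sqrt n\,s_n\ge\eta^{-1}-C,\qquad\langle\sigma\rangle_n\le C\hat s_n. \tag{A.2}$$

The last lemma controls the effect of evaluating gradients at past iterates. For a sequence $e$ in a normed space, let $\operatorname{lag}_k(e)=\sum_j\pi_{kj}\|e_k-e_j\|$.

**Lemma A.3 (Decoupling).** Suppose that vectors in a normed space and numbers $\tau_k\ge0$ satisfy, for all $k\ge k_1$,

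$$e_{k+1}=(1-\alpha_k)e_k+\alpha_k(v_k+r_k),\qquad\|v_k\|\le\tau_k,\qquad\|r_k\|\le L\operatorname{lag}_k(e)+\omega(\|e_k\|+\tau_k)+Dk^{-2},$$

where $k_1>k_0$. Then

$$\Big\|e_{n+1}-\sum_{k\le n}\rho_{nk}v_k\Big\|\le C\omega\langle\tau\rangle_n+O(n^{-q}).$$

The $O(\cdot)$ term depends on the sequences only through $k_1$, $D$ and an upper bound on $\max_{j\le k_1}(\|e_j\|+\|v_j\|)$.

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 3.2

Letting $\eta\downarrow\sqrt\epsilon$ in (A.2) gives (9) for small $\epsilon_0$. For the rest of the proof, take $\eta=2\sqrt\epsilon$ and write $e_k=w_k-w^\star$.

**Step 1: the averaged gradient.** By Assumption 2.5, there is a radius $r_0\in(0,1]$ for which the martingale differences

$$\xi_j'=\big(g_j-\nabla f(x_j)-\xi_j^\star\big)\mathbf 1\{\|x_j-x^\star\|\le r_0\}$$

satisfy $\|\xi_j'\|_{L^2}\le\omega$. Hence $\|\bar\xi_k'\|_{L^2}\le\omega\sigma_k$.

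Fix a run in $\mathcal E$. Only finitely many indicators vanish, and those indices have total weight $O(k^{-2})$ by Lemma A.1(a). Since $\nabla f$ is Lipschitz on the unit ball around $x^\star$,

$$\|\bar g_k-\nabla f(x_k)-\bar\xi_k^\star\|\le C\operatorname{lag}_k(e)+\|\bar\xi_k'\|+O(k^{-2}). \tag{B.1}$$

**Step 2: the subproblem.** Let $k$ be large with $\alpha_k>0$, and put $h=x_k+\Delta x_k-x^\star$. Since $y_k\to w^\star$, the inactive bounds have zero multipliers in (4). The bounds in $\mathcal A_+$ have positive multipliers, so $A_{\mathcal A_+}h=0$. For the bounds in $\mathcal A_0$, the sign and complementarity conditions of (4) and (8) coincide.

Subtracting the stationarity condition of (1) from that of (4) therefore gives $y_k-w^\star=\Psi(z_k,z_k')$, where

$$\begin{aligned}
z_k&=\bar g_k-\nabla f(x^\star)+(\nabla c(x_k)-\nabla c(x^\star))^\top\lambda_k^{\rm sub}-B_k(x_k-x^\star)+(B_k-B^\star)h,\\
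z_k'&=c(x_k)-\nabla c(x_k)(x_k-x^\star)+(\nabla c(x_k)-\nabla c(x^\star))h .
\end{aligned}$$

Taylor expansion gives

$$\nabla f(x_k)-\nabla f(x^\star)+(\nabla c(x_k)-\nabla c(x^\star))^\top\lambda_k^{\rm sub}=B^\star(x_k-x^\star)+o(\|e_k\|).$$

So $z_k-(\bar g_k-\nabla f(x_k))$ and $z_k'$ are both $o(\|e_k\|+\|h\|)$.

Put $v_k=\Psi(\bar\xi_k^\star)$. We use (B.1), the Lipschitz property of $\Psi$, and $\|h\|\le\|v_k\|+\|y_k-w^\star-v_k\|$ to obtain

$$\|y_k-w^\star-v_k\|\le C\operatorname{lag}_k(e)+C\|\bar\xi_k'\|+o(\|e_k\|+\|v_k\|)+O(k^{-2}).$$

Since $\tilde\alpha_k=\alpha_k(1+o(1))$, the update (5) reads $e_{k+1}=(1-\alpha_k)e_k+\alpha_k(v_k+r_k)$, where $r_k$ obeys a bound of the same form. When $\alpha_k=0$, take $r_k=0$.

Lemma A.3 now applies to the run, with $\tau_k=\|v_k\|+C\|\bar\xi_k'\|/\omega$. Writing $V_n=\sum_{k\le n}\rho_{nk}v_k$, we get

$$\|e_{n+1}-V_n\|\le C\omega\langle\tau\rangle_n+O(n^{-q})\qquad\text{on }\mathcal E. \tag{B.2}$$

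The variables $\tau_k$ are defined on all runs and satisfy $\mathbb E\tau_k\le C\sigma_k$. Thus $\mathbb E\langle\tau\rangle_n\le C\hat s_n$ by (A.2).

**Step 3: the mean of $V_n$.** By homogeneity,

$$\mathbb EV_n=\sum_{k\le n}\rho_{nk}\sigma_k\,\mathbb E\Psi(\bar\xi_k^\star/\sigma_k)=s_n\nu_n\qquad\text{for some }\nu_n\in\mathcal V.$$

For Gaussian noise, $\nu_n=\nu^\star$. For diffuse weights, Lindeberg's theorem gives $\bar\xi_k^\star/\sigma_k\xrightarrow{d}Z$, and boundedness in $L^2$ gives $\mathbb E\Psi(\bar\xi_k^\star/\sigma_k)\to\nu^\star$. For each fixed $k$ we have $\rho_{nk}=O(n^{-q})=o(s_n)$, so $\nu_n\to\nu^\star$.

**Step 4: the fluctuation of $V_n$.** Let $\tilde\gamma_{nj}=\sum_{k=j}^n\rho_{nk}\pi_{kj}$. Replacing $\xi_j^\star$ by an independent copy changes $V_n$ by at most $C\tilde\gamma_{nj}$ times the distance between the two copies. The Efron–Stein inequality bounds the variance by half the sum of these expected squared changes. Hence

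$$\|V_n-\mathbb EV_n\|_{L^2}\le C\Big(\sum_j\tilde\gamma_{nj}^2\Big)^{1/2}=C\Big\|\sum_{k\le n}\rho_{nk}\bar\xi_k\Big\|_{L^2},$$

where $\xi_k$ is the scalar noise in (6).

Rewrite (6) as $X_{k+1}=(1-\alpha_k)X_k+\alpha_k(\bar\xi_k+X_k-\bar X_k)$, and apply Lemma A.3 in $L^2$ with $\tau_k=\sigma_k$. For large $n$, (A.2) gives $n^{-1/2}\le2\eta s_n$, and so

$$\Big\|\sum_{k\le n}\rho_{nk}\bar\xi_k\Big\|_{L^2}\le\|X_{n+1}\|_{L^2}+C\omega\hat s_n+O(n^{-q})\le C\omega\hat s_n .$$

Consequently,

$$\|V_n-s_n\nu_n\|_{L^2}\le C\omega\hat s_n. \tag{B.3}$$

The last term of (B.2) is $o(\hat s_n)$ on every run in $\mathcal E$. By Markov's inequality, the left side of (10) is therefore at most $C\omega/\delta$. This is at most $\delta$ when $\epsilon_0$ is small. ∎

### B.2 Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, apply Theorem 3.2 with tolerance $\delta'=\delta\min\{1,\kappa\}/4$. At each large record time, with probability at least $\mathbb P(\mathcal E)-2\delta'$, the error $w_{n+1}-w^\star$ lies within $\delta's_n$ of $s_n\nu_n$. Part (a) follows from (9) and $\|(\nu_n)_x\|\ge\kappa$. Part (b) follows in the same way from $\nu_n\to\nu^\star$ and $\|\nu^\star\|\ge\kappa$. For the final claim, fix $\delta<\mathbb P(\mathcal E)/2$ and let $\epsilon\downarrow0$.

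For Corollary 3.4, Lemma 2.3 and Theorem 3.2 give $\hat s_n\sim s_n$ and $\nu_n\to\nu^\star$. Part (a) follows from (10), because $\epsilon(S_b)\to0$ and

$$\lim_{n\to\infty}n\,\epsilon(S_b)s_n^2=\frac{4b^2(b+1)}{(4b^2-1)(b-1)}\longrightarrow1\qquad\text{as }b\to\infty. \tag{B.4}$$

In part (b), $\epsilon(S)=0$, so (10) holds for every $\delta$. It remains to insert the asymptotics of $s_n$ from Lemma 2.3(a). ∎

### B.3 Proof of Theorem 3.5

In Problem (11), write $\zeta_k=\vartheta+\xi_k$ and $e_k=x_k-\vartheta$. The subproblem gives $x_k+\Delta x_k=(x_k-\bar g_k)_+$, so

$$e_{k+1}=(1-\alpha_k)e_k+\alpha_k\max\{-\vartheta,\ \bar\xi_k+e_k-\bar e_k\}. \tag{B.5}$$

Suppose that $\sqrt{\epsilon(S)}<\eta\le\eta_0$. Apply Lemma A.3 in $L^2$ with $v_k=\max\{-\vartheta,\bar\xi_k\}$, $\tau_k=\sigma_k$ and $L=1$. Since $|\max\{-\vartheta,t\}|\le|t|$, the initial terms are bounded uniformly in $\vartheta$. Hence, for large $n$ and all $\vartheta\ge0$,

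$$\Big\|e_{n+1}-\sum_{k\le n}\rho_{nk}\max\{-\vartheta,\bar\xi_k\}\Big\|_{L^2}\le C\omega\hat s_n. \tag{B.6}$$

Now take $\vartheta=0$ and $\eta=2\sqrt\epsilon$. The sum in (B.6) has mean $s_n/\sqrt{2\pi}$, and the argument for (B.3) bounds its standard deviation by $C\omega\hat s_n$. Thus

$$\|x_{n+1}-s_n/\sqrt{2\pi}\|_{L^2}\le C\epsilon^{1/4}\hat s_n\qquad\text{for large }n .$$

The lower bound follows from (9) along the record times. For the upper bound, choose $b$ with $\epsilon(S_b)=\epsilon$ and use (B.4). ∎

### B.4 Proof of Theorem 4.1

Write $\mathcal W=\mathcal W_S(N)$ and $Y_k=\bar\xi_k+X_k-\bar X_k$, so that $X_{k+1}=(1-\alpha_k)X_k+\alpha_kY_k$. Let $G\sim\mathcal N(0,1)$.

**Step 1: $\mathcal W$ controls the excess risk.** By (B.5), $e_{n+1}=X_{n+1}$ whenever $\min_{k\le n}Y_k\ge-\vartheta$. Let $\vartheta\to\infty$ with $n$ fixed. Lower semicontinuity of $W_1$ gives $\limsup_nW_1(\sqrt nX_{n+1},G)\le\mathcal W$.

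Suppose a Gaussian variable has $W_1$-distance $W$ from $G$. Testing with $t$ and $|t|$ shows that its mean is at most $W$ in absolute value and its standard deviation is at most $1+\sqrt{\pi/2}\,W$. Therefore

$$\epsilon(S)\le3(\mathcal W+\mathcal W^2). \tag{B.7}$$

**Step 2: $\mathcal W$ controls $\hat s_n$.** Suppose that $\sqrt{\epsilon(S)}<\eta\le\eta_0$, and take $\vartheta=\sqrt{N/n}$. Use (B.6) and $\max\{-\vartheta,t\}\ge t_+-\vartheta$. At large record times,

$$\sqrt n\,\mathbb Ee_{n+1}\ge\big((2\pi)^{-1/2}-C\omega\big)\sqrt n\,s_n-\sqrt N .$$

For general $n$, let $k$ be the last record time up to $n$. Then $\sqrt n\hat s_n=(k/n)^{1/6}\sqrt k\,s_k$, and $k\to\infty$ with $n$. Since $W_1$ dominates the difference of means,

$$\limsup_n\sqrt n\,\hat s_n\le C(\sqrt N+\mathcal W). \tag{B.8}$$

If $\epsilon(S)=0$, the left side is infinite by (A.2), so $\mathcal W=\infty$. If $\epsilon(S)>0$, then (B.7) bounds $\mathcal W$ away from zero uniformly in $N$. This proves (b).

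**Step 3: the effect of the bound.** Still with $\sqrt{\epsilon(S)}<\eta\le\eta_0$, put $P_k=e_k-X_k$ and $v_k=(\vartheta+Y_k)_-$. By (B.5),

$$P_{k+1}=(1-\alpha_k)P_k+\alpha_k\big[\max\{-\vartheta,\,Y_k+P_k-\bar P_k\}-Y_k\big].$$

The bracket differs from $v_k$ by at most $|P_k-\bar P_k|$. Lemma A.3 in $L^1$ gives, uniformly in $\vartheta\ge0$,

$$\mathbb E\Big|P_{n+1}-\sum_{k\le n}\rho_{nk}v_k\Big|\le C\omega\langle\mathbb Ev\rangle_n+O(n^{-q}). \tag{B.9}$$

The same lemma, applied to the numbers $\mathbb EX_k$ with $\tau_k=0$, gives $\mathbb EX_{n+1}=O(n^{-q})$. By (A.2) and $\sigma_k\ge k^{-1/2}$, we also have, for large $k$,

$$\|Y_k-\bar\xi_k\|_{L^2}\le Ck^{-1/2},\qquad\mathbb Ev_k\le\|Y_k\|_{L^2}\le C\sigma_k. \tag{B.10}$$

**Step 4: the lower bound in (a).** Let $N$ be large. We may assume $\mathcal W\le N^{-1/4}$. By (B.7), the choice $\eta=2N^{-1/8}$ is then allowed. Set

$$\vartheta=\sqrt{N/n},\qquad l=\lfloor n/N^2\rfloor,\qquad m=\lceil(\eta\vartheta)^{-2}\rceil=\lceil n/(4N^{3/4})\rceil .$$

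For large $n$ we have $l<m<4m\le n$. By (B.10), (A.2) and (B.8), the indices $k\le l$ contribute to $\langle\mathbb Ev\rangle_n$ at most

$$C(l/n)^q\hat s_l+O(n^{-q})\le CN^{-0.48}n^{-1/2}+O(n^{-q}).$$

For $l<k\le n$, Lemma A.1(b) gives

$$\rho_{nk}-C\omega\alpha_k(k/n)^q\ \ge\ \frac{k\alpha_k}{n}\big(e^{-C\eta}N^{-2C\eta}-C\omega N^{0.02}\big)\ \ge\ \frac{k\alpha_k}{2n},$$

because $\omega=\sqrt2N^{-1/16}$. Since $v_k\ge0$, (B.9) yields

$$\sqrt n\,\mathbb Ee_{n+1}\ge\frac{m}{2\sqrt n}\sum_{m<k\le4m}\alpha_k\mathbb Ev_k-CN^{-0.48}-o(1).$$

On the block $(m,4m]$, Lemma A.1(b) gives $\sum\alpha_k\le2$, and (A.1) gives $\sum\alpha_k\sigma_k\ge\vartheta/3$. By (B.10) and subadditivity of the positive part,

$$\sum_{m<k\le4m}\alpha_k\mathbb Ev_k\ \ge\sum_{m<k\le4m}\alpha_k\mathbb E(\sigma_kG-\vartheta)_+-Cm^{-1/2}\ \ge\ \vartheta\big(\mathbb E(G/3-2)_+-C\eta\big).$$

For large $N$ this is at least $\kappa_1\vartheta$, with an absolute constant $\kappa_1>0$. Hence $\mathcal W\ge\frac{\kappa_1}8N^{-1/4}-CN^{-0.48}$, which proves the lower bound.

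**Step 5: the upper bound in (a).** Take $S_b$ with $b=N^{1/4}$. For large $N$ we have $\epsilon(S_b)\le1/b$, so $\eta=2N^{-1/8}$ is again allowed. The Gaussian variable $\sqrt nX_{n+1}$ has mean tending to zero by Step 3, and second moment tending to $1+\epsilon(S_b)$ by Appendix C.4. Its limiting $W_1$-distance from $G$ is thus at most $1/b$.

It remains to bound $\sqrt n\,\mathbb E|P_{n+1}|$ through (B.9). Since $v_k$ decreases in $\vartheta$, it suffices to bound $\mathbb Ev_k$ at $\vartheta=\sqrt{N/n}$. Put $m'=b/\vartheta^2=nN^{-3/4}$. For large $k$, the variable $Y_k$ is Gaussian with $\|Y_k\|_{L^2}\le C\sqrt{b/k}$, so

$$\mathbb Ev_k\le\min\{\mathbb E|Y_k|,\ \vartheta^{-3}\mathbb EY_k^4\}\le C\vartheta\min\{(m'/k)^{1/2},(m'/k)^2\}.$$

For $r\in\{q,1\}$, this gives $\sum_{k\le n}k^{-1}(k/n)^r\mathbb Ev_k\le C\vartheta(m'/n)^r+O(n^{-q})$. Here $\rho_{nk}=1/n$, so

$$\sqrt n\,\mathbb E|P_{n+1}|\le C\sqrt N\big(N^{-3/4}+\omega N^{-3q/4}\big)+o(1)\le CN^{-1/4}+o(1).\qquad∎$$

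## Appendix C: Proofs of Supporting Lemmas

### C.1 Proof of Lemma A.1

The recursion (6) is linear in $X_1$ and the inputs, so $X_{n+1}=\gamma_{n0}X_1+\sum_{j=1}^n\gamma_{nj}\xi_j$ with deterministic coefficients. If $X_1$ and all inputs equal one, then so does every iterate. Hence $\sum_{j=0}^n\gamma_{nj}=1$, and

$$d_n^2:=\Big\|X_{n+1}-\frac1n\sum_{j\le n}\xi_j\Big\|_{L^2}^2=\gamma_{n0}^2+\sum_{j=1}^n\Big(\gamma_{nj}-\frac1n\Big)^2=\mathbb EX_{n+1}^2-\frac{1-2\gamma_{n0}}n. \tag{C.1}$$

If $\epsilon(S)<\infty$, then $\gamma_{n0}\to0$ and $\epsilon(S)=\limsup_nnd_n^2$. Choose an integer $n_0\ge1/\eta$ such that $d_n\le\eta/\sqrt n$ for all $n\ge n_0$.

**A test input.** Fix an integer $m\ge1$, and put $H_n=\sum_{m<i\le n}1/i$. Define $\phi_j=0$ for $j\le m$ and $\phi_j=1+H_{j-1}$ for $j>m$. By induction, $n^{-1}\sum_{j\le n}\phi_j=H_n$. The updating formula for the sample variance then gives

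$$\sum_{j\le n}(\phi_j-H_n)^2=\sum_{j\le n}\frac{j-1}j(\phi_j-H_{j-1})^2\le n .$$

Let $\psi_n$ solve (6) with $\psi_1=0$ and inputs $\phi_j$. Then

$$\psi_{k+1}-\psi_k=\alpha_k\sum_j\pi_{kj}(\phi_j-\psi_j), \tag{C.2}$$

and

$$\psi_{n+1}-H_n=\sum_{j=1}^n\Big(\gamma_{nj}-\frac1n\Big)(\phi_j-H_n)-\gamma_{n0}H_n .$$

Since $H_n^2\le n$, the Cauchy–Schwarz inequality gives

$$|\psi_{n+1}-H_n|\le2\eta\qquad(n\ge n_0). \tag{C.3}$$

If $m\ge n_0$, then $\phi_j-\psi_j$ vanishes for $j\le m$ and lies in $[1-2\eta,1+2\eta]$ for $j>m$. Summing (C.2) shows that, for $n_0\le m\le l\le n$,

$$\Big|\sum_{l<k\le n}\alpha_k\pi_k(m,k]-\log\frac nl\Big|\le C\eta\Big(1+\log\frac nl\Big). \tag{C.4}$$

**Proof of (a).** Only case (M) needs proof. Let $m\ge n_0$. Apply (C.4) on the block $(2m,4m]$, once with cutoff $m$ and once with cutoff $2m$. This gives

$$\sum_{2m<k\le4m}\alpha_k\pi_k(m,2m]\le C\eta,\qquad\sum_{2m<k\le4m}\alpha_k\pi_k(2m,k]\ge\frac12 .$$

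For small $\eta_0$, some $k\in(2m,4m]$ therefore has $\pi_k(2m,k]>0$ and $\pi_k(m,2m]\le\frac18\pi_k(2m,k]$. Later momentum updates multiply all weights with indices at most $k$ by a common factor. So for all $n\ge4m$,

$$\pi_n(m,2m]\le\tfrac18\pi_n(2m,4m],\qquad\pi_n(0,m]\le D_m\pi_n(2m,4m],$$

where $D_m<\infty$ does not depend on $n$.

Let $I_r=(2^rn_0,2^{r+1}n_0]$, and let $R$ be the largest integer with $2^{R+1}n_0\le n$. Iterating gives

$$\pi_n(I_r)\le8^{r-R}\le64\,(2^rn_0/n)^3\quad(0\le r\le R),\qquad\pi_n(0,n_0]=O(n^{-3}).$$

For $1\le t\le n/2$, summing over the blocks with $2^rn_0<t$ yields $\pi_n(0,t]\le C(t/n)^3+O(n^{-3})$. This is at most $C(t/n)^2$ for large $n$. The case $t>n/2$ is trivial.

**Proof of (b).** Use the test input with $m=1$. By (a), the indices $j\le n_0$ have vanishing weight. So the sum in (C.2) lies in $[1-3\eta,1+3\eta]$ for large $k$. Summing (C.2) and using (C.3) proves the claim for $\sum\alpha_k$. In particular, $\alpha_k\le C\eta$ for large $k$. The claim for the product follows from $\alpha\le-\log(1-\alpha)\le\alpha(1+2\alpha)$ on $[0,1/2]$.

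**Proof of (c).** For $l\ge m$, subtracting (C.4) from (b) gives $\sum_{l<k\le2l}\alpha_k\pi_k(0,m]\le C\eta$. By (a) and (b), the same sum is also at most $C(m/l)^2$. Taking $l=2^rm$, we bound the sum in (c) by

$$C\sum_{r\ge0}2^r\min\{\eta,4^{-r}\}\le C\sqrt\eta .\qquad∎$$

### C.2 Proof of Lemma A.2

For large $j$ we have $\|X_j\|_{L^2}\le2j^{-1/2}$. Summing Lemma A.1(a) over dyadic blocks gives $\sum_j\pi_{nj}j^{-1/2}\le Cn^{-1/2}$, and any fixed set of indices has weight $O(n^{-2})$. This proves the first bound in (A.2).

Let $M_n=n^{-1}\sum_{j\le n}\xi_j$. The increment $M_n-M_{n-1}=(\xi_n-M_{n-1})/n$ has squared norm $1/(n(n-1))$. Its inner product with $M_{n-1}-X_n$ is $-\gamma_{n-1,0}/(n(n-1))$. Hence

$$\|M_n-X_n\|_{L^2}^2=d_{n-1}^2+\chi_n,\qquad\chi_n=\frac{1-2\gamma_{n-1,0}}{n(n-1)}\sim n^{-2}.$$

By the triangle inequality, for large $n$,

$$\|X_{n+1}-X_n\|_{L^2}\ge\sqrt{d_{n-1}^2+\chi_n}-d_n\ge d_{n-1}-d_n+\frac{\chi_n}{2d_{n-1}+\sqrt{\chi_n}} .$$

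Since $\limsup\sqrt n\,d_n<\eta$, the last fraction is eventually at least

$$\frac1{2\eta}(n-1)^{-3/2}\ge\frac1\eta\big((n-1)^{-1/2}-n^{-1/2}\big).$$

On the other hand, (6) gives $\|X_{n+1}-X_n\|_{L^2}\le\alpha_n(\sigma_n+Cn^{-1/2})$. Sum these inequalities over $(m,n]$. Using $d_n\le m^{-1/2}$ and $\sum_{k>m}\alpha_kk^{-1/2}\le Cm^{-1/2}$, we obtain (A.1).

For the second bound in (A.2), Lemma A.1(b) gives, with $r=1+C\eta$ and $k_0\le k\le n$,

$$\Pi_{k,n}\ge e^{-C\eta}(k/n)^r=e^{-C\eta}\int_0^1rt^{r-1}\mathbf 1\{k>tn\}\,dt .$$

By Fatou's lemma and (A.1),

$$\liminf_n\sqrt n\,s_n\ge e^{-C\eta}\int_0^1rt^{r-1}\Big(\frac{t^{-1/2}-1}{\eta}-Ct^{-1/2}\Big)dt\ge\frac{e^{-C\eta}}{\eta(2r-1)}-C\ge\frac1\eta-C .$$

For the third bound, Lemma A.1(b) gives $\Pi_{k,l}\ge1/3$ when $l$ is large and $l/2<k\le l$. So for large $l\le n$,

$$\sum_{l/2<k\le l}\alpha_k\sigma_k\le3s_l\le3(n/l)^{2/3}\hat s_n .$$

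Sum over $l=\lfloor n/2^i\rfloor$, $i\ge0$, and use $q>2/3$. This gives $\langle\sigma\rangle_n\le C\hat s_n+O(n^{-q})$, and the last term is $o(s_n)$. ∎

### C.3 Proof of Lemma A.3

In this proof, $\langle\cdot\rangle$ denotes the sum $\langle\cdot\rangle_n$ restricted to $k_1\le k\le n$. Put $t_k=\|v_k+r_k\|$. Unrolling the recursion and using $\Pi_{i,k-1}\le C(i/k)^{0.995}$ gives

$$\|e_k\|\le C\sum_{k_1\le i<k}\alpha_i(i/k)^{0.995}t_i+O(k^{-0.995}).$$

Since $\sum_{k>i}\alpha_k(i/k)^{0.005}\le C$, exchanging the order of summation yields

$$\langle\|e\|\rangle\le C\langle t\rangle+O(n^{-q}). \tag{C.5}$$

Next, telescope $e_k-e_j$ and apply Lemma A.1(a) to the indices $i<k_1$:

$$\operatorname{lag}_k(e)\le\sum_{i<k}\pi_k(0,i]\,\|e_{i+1}-e_i\|\le\sum_{k_1\le i<k}\pi_k(0,i]\,\alpha_i(\|e_i\|+t_i)+O(k^{-2}).$$

Exchange the order of summation again. Lemma A.1(c) and (C.5) give

$$\langle\operatorname{lag}(e)\rangle\le C\omega\langle\|e\|+t\rangle+O(n^{-q})\le C\omega\langle t\rangle+O(n^{-q}).$$

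Since $t_k\le\tau_k+\|r_k\|$, the hypothesis on $r_k$ now implies

$$\langle\|r\|\rangle\le C\omega\langle\tau\rangle+C\omega\langle\|r\|\rangle+O(n^{-q}).$$

For small $\eta_0$, the middle term is absorbed by the left side. Finally, unrolling the recursion shows that $\|e_{n+1}-\sum_{k\le n}\rho_{nk}v_k\|\le2\langle\|r\|\rangle+O(n^{-q})$. ∎

### C.4 Proof of Lemma 2.3

**The weights.** We have $\sigma_k^2=(1-\beta_k)^2\sigma_{k-1}^2+\beta_k^2$. The ratio $t_k=\sigma_k^2/\beta_k$ thus satisfies $t_k=(1-(r+o(1))\beta_k)t_{k-1}+\beta_k$, where $r=2$ in (a) and $r=2-1/b$ in (b). Since $\sum\beta_k=\infty$, we get $t_k\to1/r$. The claims on $\sigma_n$, $s_n$ and $\hat s_n$ follow from $s_n=n^{-1}\sum_{k\le n}\sigma_k$.

For large $j$ we have $1/\beta_{j+1}-1/\beta_j\le1$, which implies $\pi_{kj}\le\pi_{k,j+1}$ for $j<k$. The finitely many earlier weights are fixed multiples of a later one. Therefore $\max_j\pi_{kj}=O(\beta_k)=o(\sigma_k)$.

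**Excess risk in (a).** Put $l_k=\|X_k-\bar X_k\|_{L^2}$. From (6) and $X_{k+1}-\bar X_{k+1}=(1-\beta_{k+1})(X_{k+1}-\bar X_k)$, we get

$$\|X_{k+1}\|_{L^2}\le\Big(1-\frac1k\Big)\|X_k\|_{L^2}+\frac{l_k+\sigma_k}k,\qquad l_{k+1}\le(1-\beta_{k+1})l_k+\frac{\|X_k\|_{L^2}+l_k+\sigma_k}k .$$

Start at a large index, and choose $D$ so large that $\sigma_k\le Dk^{-b_2/2}$ for all $k$ and the bounds

$$l_k\le Dk^{-b_2/2},\qquad\|X_k\|_{L^2}\le4Dk^{-b_2/2}$$

hold at that index. They propagate by induction, since $b_2<1$ and $k\beta_k\to\infty$. The second recursion then improves the first bound to $l_k=O(k^{-1+b_2/2})$.

Summing (6) gives $nX_{n+1}=\sum_{k\le n}(\bar\xi_k+X_k-\bar X_k)$. For large $k$ we also have $\xi_k-\bar\xi_k=(\beta_k^{-1}-1)(\bar\xi_k-\bar\xi_{k-1})$. Summation by parts then gives $\|\sum_{k\le n}(\xi_k-\bar\xi_k)\|_{L^2}=O(n^{b_2/2})$. Hence $\|nX_{n+1}-\sum_{k\le n}\xi_k\|_{L^2}=O(n^{b_2/2})=o(\sqrt n)$, and $\epsilon(S)=0$.

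**Excess risk in (b).** Let $U_k=(X_k,\ \bar X_{k-1}-\bar\xi_{k-1})^\top$ and $\Gamma_k=k\,\mathbb E[U_kU_k^\top]$. Expanding one step of (6) gives

$$\Gamma_{k+1}=\Gamma_k-\frac1k\big(T\Gamma_k+\Gamma_kT^\top-\operatorname{diag}(0,b^2)\big)+O(k^{-2})(1+\|\Gamma_k\|),\qquad T=\begin{pmatrix}-\frac12&1\\-b&b-\frac12\end{pmatrix}.$$

The matrix $T$ has trace $b-1>0$ and determinant $b/2+1/4>0$, so its eigenvalues have positive real parts. Hence $\Gamma_k$ converges to the solution of $T\Gamma+\Gamma T^\top=\operatorname{diag}(0,b^2)$.

The first two equations give $\Gamma_{12}=\Gamma_{11}/2$ and $\Gamma_{22}=(b+1)\Gamma_{11}/2$. The third gives $\Gamma_{11}=b^2/((b-1)(b+\frac12))$. Finally, $\epsilon(S_b)=\Gamma_{11}-1$. ∎

### C.5 Proof of Lemma 2.6

**(a)** By LICQ, Problem (8) is feasible. Its objective is strongly convex on the affine space defined by its equality constraints. So it has a unique solution, characterized by the KKT conditions, and LICQ makes the multipliers unique. Homogeneity follows from the KKT conditions.

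For each $I\subseteq\mathcal A_0$, impose the bounds in $I$ as equalities and drop the other bounds in $\mathcal A_0$. The resulting linear KKT system is nonsingular. Its solution equals $\Psi$ on a closed convex polyhedral cone of inputs. These finitely many cones cover the space, so $\Psi$ is Lipschitz along every segment, with a uniform constant.

It follows that $\mathcal V$ is bounded. Taking equal weights and applying the central limit theorem, with uniform integrability, shows that $\nu^\star\in\mathcal V$.

**(b)** If $\mathcal A_0=\emptyset$, then $\Psi$ is linear and $\nu^\star=0$. For $i\in\mathcal A_0$, we always have $A_i\Psi(z)_x\le0$. By LICQ, some $h$ is feasible in (8) with $z'=0$ and has $A_ih<0$. This $h$ is the solution for $z=-B^\star h$. If $\Sigma\succ0$, then $Z$ has full support, and continuity gives $A_i\nu_x^\star<0$.

**(c)** Let $t(z)=-A_{\mathcal A_0}\Psi(z)_x\ge0$. Then $\Psi(z)$ solves the nonsingular linear KKT system in which the inequalities of (8) are replaced by $A_{\mathcal A_0}h=-t(z)$. So its multipliers on $\mathcal A_0$ equal $Mz+M't(z)$ for fixed matrices $M,M'$. They are nonnegative, and therefore

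$$(M_iz)_-\le C\,\mathbf 1^\top t(z)\qquad\text{for all }i\in\mathcal A_0 .$$

Suppose that $M\Sigma M^\top=0$. Then $MZ=0$ almost surely, so the solution of the linear system with $t=0$ satisfies the KKT conditions of (8). Thus $\Psi(Z)$ is almost surely linear in $Z$, and $\nu^\star=0$.

Consequently, $\nu^\star\ne0$ implies $\mathbb E|M_i\xi_1^\star|>0$ for some $i$. Let $z=\sum_jp_j\xi_j^\star$ with $\sum_jp_j^2=1$. The Marcinkiewicz–Zygmund inequality and concavity of the square root give, for an absolute constant $\kappa_2>0$,

$$\mathbb E(M_iz)_-=\tfrac12\mathbb E|M_iz|\ge\kappa_2\,\mathbb E\Big(\sum_jp_j^2(M_i\xi_j^\star)^2\Big)^{1/2}\ge\kappa_2\,\mathbb E|M_i\xi_1^\star| .$$

So the linear functional $\nu\mapsto-\mathbf 1^\top A_{\mathcal A_0}\nu_x$ is bounded below by a positive constant on the generators of $\mathcal V$, and hence on $\mathcal V$. ∎

### C.6 Proof of Lemma 3.1

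For large $k$, LICQ provides steps $h_k\to0$ that satisfy $c(x_k)+\nabla c(x_k)h_k=0$ and make all bounds in $\mathcal A_+\cup\mathcal A_0$ tight. They are eventually feasible in (4), so $\theta_k=1$ and the optimal value of (4) is at most $o(1)$.

We have $\bar g_k=-\nabla c(x_k)^\top\lambda^\star-A^\top\mu^\star+o(1)$. Feasibility of $\Delta x_k$ gives

$$\nabla c(x_k)\Delta x_k=-c(x_k)\to0,\qquad\mu^{\star\top}A\Delta x_k\le\mu^{\star\top}A(x^\star-x_k)\to0 .$$

Hence $\Delta x_k^\top B_k\Delta x_k\le o(1)(1+\|\Delta x_k\|)$. Since the matrices $B_k$ are uniformly positive definite, $\Delta x_k\to0$.

The inactive bounds therefore have zero multipliers in (4) for large $k$. Stationarity and LICQ then give $y_k\to w^\star$. Since $\tilde\alpha_k\to0$ and $\sum\tilde\alpha_k=\infty$, the update (5) gives $w_k\to w^\star$. Finally, $B_k\to B^\star$ because eigenvalue clipping is continuous and fixes $B^\star$. ∎
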